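# Partitioning for parallel residual projection: the best split between two agents is NP-hard to approximate within any fixed power

Claude

*Autonomous unpublished manuscript*

A distributed solver for a linear inverse problem has to decide which unknowns go to which computing agent. In the parallel residual projection (PRP) of Miao, Narayanan and Li, this decision governs the number of stages, and it was left to experiment. We bound how good an efficient partitioning rule can be, for matrices of full column rank, fixed partitions and weights, and exact sub-problem solves. It is NP-hard to distinguish matrices whose columns split into equal halves with almost orthogonal spans from matrices in which every split, of any sizes, leaves an almost zero angle. Unless P = NP, no polynomial-time rule comes within any fixed power of the optimal worst-case stage count, even for two agents. Unless NP has quasi-polynomial-time algorithms, the power $(\log n)^{1-\varepsilon}$ is also out of reach, where $n$ is the number of unknowns. Conversely, for any fixed number of agents, a polynomial-time rule attains the power $O(\log^2 n)$, whatever the condition number.

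## Background

A large linear inverse problem

$$Ax=b,\qquad A\in\mathbb R^{m\times n}, \tag{1}$$

can be solved in the least squares sense by dividing the columns of $A$ among several agents. In the PRP [1], each agent fits a share of the current residual with its own columns, and the remaining residuals are added and shared out again. The iteration converges for every partition. As with other block projection methods [2, 3], its speed depends on the angles between the spans of the blocks.

The authors of [1] give no rule for choosing the partition. They state a condition on it, their inequality (3), under which parallelization saves time, and they cite computational intractability as the reason for not explaining how to meet it. They prove no hardness result. Moreover, hardness of exact optimization would leave room for a rule that loses only a constant factor, or that squares the number of stages.

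Earlier work does not settle this question. Graph partitioning heuristics are effective in practice for the related block Cimmino method [4]. Inapproximability is known for selecting well-conditioned columns [5], for experimental design under partition constraints [6], and for splitting a frame evenly [7], but these problems have different objectives. Exact optimization of our objective is hard by a reduction from the matching cut problem [8]: take $A^\top A$ to be the identity plus a tiny multiple of an adjacency matrix. On those instances, however, every split converges quickly.

On the algorithmic side, the *product* of the sines of the principal angles can be maximized over all splits by Queyranne's algorithm [9], since its negative logarithm is a symmetric submodular function. This approximates the smallest sine within the power $n/2$, with no control of the block sizes.

Here we show that, under the complexity assumptions above, the best attainable power lies between $(\log n)^{1-\varepsilon}$ and $O(\log^2 n)$. To our knowledge, neither bound has appeared in the literature. The lower bound does not rely on load balancing. It holds even if the rule may use any number $p\ge2$ of nonempty blocks, any sizes and any weights, and is compared only with the best split into two equal halves.

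## Methods

Throughout, $A$ is rational and has full column rank, and $\log$ has base 2. Let $S_1,\dots,S_p$ partition the columns into $p\ge 2$ nonempty blocks. Let $P_i$ be the orthogonal projector onto the span of block $i$, and let the weights $w_i>0$ sum to one. With exact sub-problem solves, the total residual of the PRP obeys

$$\hat R^{(k+1)}=\Big(I-\sum_{i=1}^p w_iP_i\Big)\hat R^{(k)}. \tag{2}$$

Let $1/\tau$ be the smallest eigenvalue of $\sum_i w_iP_i$ on the range of $A$. In the worst case over the starting residual, reducing the distance to the minimal residual by a factor $\delta$ takes between $(\tau-1)\ln(1/\delta)$ and $\lceil\tau\ln(1/\delta)\rceil$ stages. We call $\tau$ the *stage count*.

A *cut* is a nonempty proper subset $S$ of the columns, and a *bisection* is a cut with $|S|=n/2$. Let $\theta(S)$ be the smallest principal angle between the spans of $S$ and its complement, and put $K(S)=1/\sin\theta(S)$. Then

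$$\max_i\frac{K(S_i)^2}{w_i}\le\tau\le\sum_i\frac{K(S_i)^2}{w_i}. \tag{3}$$

In particular, $\tau\ge2$. Furthermore, $\max_iK(S_i)$ is the smallest $C$ such that

$$\max_i\|w_iP_iR\|_2\le C\,\Big\|\sum_iw_iP_iR\Big\|_2\qquad\text{for all }R. \tag{4}$$

The condition of [1] is this inequality with $C=1$ at the current residual. Thus $K$ measures both the stage count and the worst violation of that condition (see Supplementary Information, Section S.1).

For the lower bounds, we index columns by points of Boolean cubes, so that a cut becomes a family of Boolean functions. We choose the inner products so that a coordinate function gives a large angle and a function of high degree gives a small one (Section S.2). Nearly parallel columns then force the functions on different cubes to be consistent (Section S.3). A good cut is therefore a consistent family of low-degree functions, from which we decode a 3-coloring of a given graph (Sections S.4 and S.5).

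Several ingredients come from complexity theory. Encoding labels by coordinate functions is the long code [10]. Detecting degree with an exponentially weighted norm is close to an argument of Magnin and Roland [11], and the almost orthogonal case uses Huang's sensitivity theorem [12]. Our first reduction uses all small sets of variables, as in [13]. The second uses the low-degree test [14], the idea of smooth projections [15], and the vanishing certificates of [16].

For the upper bound, we relax cuts to functions with values in $[0,1]$ and merge columns that no good relaxed cut can separate. The analysis is a weighted form of the halving argument that isolates one of $n$ Boolean strings with $\log n$ coordinates, used for example in [17] (Section S.6).

## Results

We begin with a small example that explains the logarithmic exponent, and then give the hard instances and the rule.

**Example 1: A cube of columns.** Take two unit vectors at an angle $\alpha$, and let the $n=2^D$ columns be their $D$-fold tensor products. Splitting by one tensor factor gives $K=1/\sin\alpha$. Splitting off one column gives $K=(1/\sin\alpha)^{\log n}$, because the oblique projector is then a tensor product of $D$ projectors of norm $1/\sin\alpha$. In general, a cut whose indicator has degree $D$ has $K\ge\cot^D\alpha$ (Lemma S.1).

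**Example 2: Almost orthogonal or almost parallel.** For every fixed $0<\varepsilon<\pi/4$, it is NP-hard to distinguish the following two cases (Theorem S.1).

- Some bisection has $\theta\ge\pi/2-\varepsilon$. Two agents with equal weights then achieve $\tau\le2/(1-\sin\varepsilon)$, close to the ideal value 2.
- Every cut has $\theta\le\varepsilon$. Every partition and every choice of weights then gives $\tau\ge1/\sin^2\varepsilon$.

Unless P = NP, the same construction excludes polynomial-time approximation of the optimal stage count within any fixed power $r$, even with an additional factor $2^{n^r}$.

**Example 3: An almost logarithmic power.** Suppose that NP does not have quasi-polynomial-time algorithms, and fix $0<\varepsilon<1/2$ and an integer $K_0\ge3$. Then no quasi-polynomial-time algorithm distinguishes

$$K(S)\le K_0\ \text{ for some bisection}\qquad\text{from}\qquad K(S)\ge K_0^{(\log n)^{1-\varepsilon}}\ \text{ for every cut}$$

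(Theorem S.2). Since $\varepsilon$ is arbitrary, (3) transfers this power to the stage count. One may also take $K_0=n$, so that a polynomial stage count cannot be told from a superpolynomial one.

**A rule with a polylogarithmic power.** Fix $p$ and prescribe the block sizes. Let $\tau^*$ be the optimal stage count over all such partitions and all weights. In polynomial time one can find a partition with these sizes which, with equal weights, satisfies

$$\tau\le p^2\,(144\,\tau^*)^{7\log^2n}=(\tau^*)^{O(\log^2n)} \tag{5}$$

(Theorem S.3).

## Discussion

The lower bounds concern the angle itself, so they also apply to other two-block methods whose stage count is polynomially related to $K$. These include alternating projections and their optimally relaxed version [3]. They also have a statistical reading. For a Gaussian vector with covariance $A^\top A$, the number $\cos\theta(S)$ is the largest canonical correlation across the cut. The cut of least mutual information can be found in polynomial time [9], whereas it is NP-hard to tell whether the least value of this correlation is near 0 or near 1.

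The results have three limitations. First, the hard matrices are constructed, and we make no claim about typical data. Second, the partition is fixed and its blocks do not overlap, so repartitioning between stages is not covered. Third, the rule behind (5) needs all of $A^\top A$ and costs more than solving (1) once. Its purpose is to show how far a lower bound can go.

We have not closed the gap between $(\log n)^{1-\varepsilon}$ and $\log^2n$. Example 1 shows that a grouping of the kind in Theorem S.3 cannot have an exponent below $\log n$, since the coordinate cuts force every group to be a single column.

## Conclusions

The partitioning guideline left open in [1] cannot be both efficient and polynomially close to optimal on all matrices, unless P = NP. This is already so for two agents. For a fixed number of agents, and assuming that NP has no quasi-polynomial-time algorithms, the best efficient guarantee is the optimal stage count raised to a power $(\log n)^{\Theta(1)}$.

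## Supplementary Information

### S.1 Angles and the stage count

For $f\in\mathbb R^n$, define

$$\|f\|_A=\max_{x\ne0}\frac{\|A\,\mathrm{diag}(f)\,x\|_2}{\|Ax\|_2}.$$

This norm depends only on $G=A^\top A$. It is submultiplicative under entrywise products, and $\|\mathbf 1\|_A=1$. It does not increase when $A$ and $f$ are restricted to a subset of the columns. If the columns fall into mutually orthogonal families, it is the maximum of the norms on those families.

**Proposition S.1.** *For every cut, $K(S)=\|\mathbf 1_S\|_A$. Inequality (3) holds, and the best constant in (4) is $\max_iK(S_i)$. For two agents with equal weights, $\tau=2/(1-\cos\theta(S_1))$.*

*Proof.* The norm $\|\mathbf 1_S\|_A$ is the maximum of $\|u\|_2/\|u+v\|_2$, with $u$ and $v$ in the two spans. Minimizing the denominator over $v$ and then optimizing over $u$ gives $1/\sin\theta(S)$.

Let $Q_i$ be an orthonormal basis for the block $A_i$, and put $Q=[\sqrt{w_1}Q_1,\dots,\sqrt{w_p}Q_p]$. Then $\sum_iw_iP_i=QQ^\top$, whose nonzero eigenvalues are the eigenvalues of $Q^\top Q$. Hence

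$$\tau=\max_{x\ne0}\frac{\sum_i\|A_ix_i\|_2^2/w_i}{\|Ax\|_2^2}.$$

This gives (3) and the formula for two agents.

Finally, $w_iP_iR=A_ix_i$ with $x_i=w_i(A_i^\top A_i)^{-1}A_i^\top R$. Since $A^\top$ is onto, every $x\in\mathbb R^n$ arises from some $R$. The best constant in (4) is therefore $\max_i\|\mathbf 1_{S_i}\|_A$. ∎

For rational $\kappa$, the inequality $K(S)\le\kappa$ states that a rational matrix is positive semidefinite, so it can be checked in polynomial time.

### S.2 High degree forces a small angle

We identify points of $\{0,1\}^\Sigma$ with subsets of $\Sigma$. The degree of a function is the degree of its real multilinear polynomial. If $f$ is defined on the Hamming ball of radius $r$ about $z$, Möbius inversion gives, on that ball,

$$f(x)=\sum_{|T|\le r}\hat f_z(T)\prod_{a\in T}[x_a\ne z_a],\qquad \hat f_z(T)=\sum_{y\subseteq T}(-1)^{|T\setminus y|}f(z\triangle y). \tag{S.1}$$

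In particular, a polynomial of degree at most $r$ that vanishes on a ball of radius $r$ vanishes on the whole cube.

We use three known facts about a Boolean function $F$ of degree at most $t$. A *sensitive block* at $x$ is a set $T$ with $F(x\triangle T)\ne F(x)$.

**(B1)** $F$ depends on at most $t2^{t-1}$ variables, and it has at most $2t^2$ disjoint sensitive blocks at any point [18].

**(B2)** Every $x$ has a *certificate* of size at most $2t^3$. This is a set $C$ such that $F(x')=F(x)$ whenever $x'\cap C=x\cap C$. Indeed, the union of a maximal family of disjoint minimal sensitive blocks is a certificate. A minimal sensitive block $T$ has $\hat F_x(T)\neq0$, so $|T|\le t$, and (B1) bounds the number of blocks.

**(B3)** Let $B_F$ be the adjacency matrix of the cube edges along which $F$ changes. Then $\lambda_{\max}(B_F)\ge\sqrt{\deg F}$. This is the spectral form of Huang's theorem [12, 19].

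Fix $0<\alpha<\pi/2$ and put $c=\cos\alpha$, $u_0=(1,0)^\top$ and $u_1=(\cos\alpha,\sin\alpha)^\top$. The unit vectors $g_x=\bigotimes_au_{x_a}$ are linearly independent, and

$$\langle g_x,g_y\rangle=c^{|x\triangle y|}. \tag{S.2}$$

The projector onto $u_1$ along $u_0$ is

$$E=\begin{pmatrix}0&\cot\alpha\\0&1\end{pmatrix},\qquad \|E\|_2=\frac1{\sin\alpha}.$$

Consequently, a coordinate function has norm at most $1/\sin\alpha$ on any subfamily of the $g_x$.

**Lemma S.1.** *Let the columns of $A$ be indexed by $\{0,1\}^D$, with $D\ge1$ and inner products (S.2). If the indicator $F$ of a cut $S$ has degree $D$, then*

$$K(S)\ge\max\Big\{\cot^D\alpha,\ \tfrac12\cot^{\sqrt D}(\alpha/2)\Big\}.$$

*Proof.* We may take the columns to be the $g_x$. The oblique projector of the cut is $\sum_T\hat F_\emptyset(T)E_T$, where $E_T$ is the tensor product with $E$ in the positions $T$ and $I$ elsewhere. Index rows and columns by $\{0,1\}^D$. Only the full set $T$ contributes to the entry in row $0\cdots0$ and column $1\cdots1$. This entry is a nonzero integer times $\cot^D\alpha$, which proves the first bound.

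For the second, let $B$ be the adjacency matrix of the cube, and define $a>0$ by $\tanh 2a=c$. Then $e^{2a}=\cot(\alpha/2)$, and $G$ is a positive multiple of $e^{2aB}$. Put $J=\mathrm{diag}(2F-1)$, so that $B-JBJ=2B_F$. Segal's inequality states that $\|e^{H+H'}\|_2\le\|e^He^{H'}\|_2$ for symmetric matrices $H,H'$ [20]. Together with (B3), it gives

$$\|2F-1\|_A=\|e^{aB}Je^{-aB}\|_2=\|e^{aB}e^{-aJBJ}\|_2\ge\|e^{2aB_F}\|_2\ge e^{2a\sqrt D}.$$

The left side is at most $\|F\|_A+\|1-F\|_A=2K(S)$. ∎

### S.3 From labeling problems to matrices

A *projection system* consists of finitely many *views* $u$, a nonempty finite label set $\Sigma_u$ for each view, and a list of maps $\pi:\Sigma_u\to\Sigma_v$. Its size $N\ge2$ is the total number of labels and maps. A *labeling* is a choice of $a_u\in\Sigma_u$ with $\pi(a_u)=a_v$ for every listed map.

A *degree-$t$ solution* is a family of Boolean functions $F_u$ on $\{0,1\}^{\Sigma_u}$, of degree at most $t$ and not all zero, such that

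$$F_u(\emptyset)=0,\qquad F_v(y)=F_u(\pi^{-1}y)\quad\text{for every listed }\pi\text{ and every }y\subseteq\Sigma_v. \tag{S.3}$$

**Proposition S.2.** *Given a projection system of size $N$, an integer $t\ge1$ and a rational $c=\cos\alpha\in(0,1)$, one can construct a rational matrix $A$ of full column rank with the following properties.*

1. *If the system has a labeling, then some bisection has $\theta(S)\ge\alpha$.*
2. *If it has no degree-$t$ solution, then every cut has $K(S)\ge L:=\max\{\cot^t\alpha,\ \tfrac12\cot^{\sqrt t}(\alpha/2)\}$.*

*The number of columns is at most $N^{O(t)}$ and does not depend on $c$. The running time is polynomial in $N^t$ and the bit length of $c$.*

*Proof.* **The index set.** For each view $u$, take a shortest path in $\{0,1\}^{\Sigma_u}$ from $\emptyset$ to $\Sigma_u$. Also take one from $\emptyset$ to $\pi^{-1}y$ for every listed $\pi:\Sigma_u\to\Sigma_v$ and every $y\subseteq\Sigma_v$ with $|y|\le t$. Let $Z_u$ consist of the points of these paths and their complements. This set is connected in the cube.

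Let $X_u$ be the set of points within distance $2t$ of $Z_u$. It is closed under complementation and has at most $N^{O(t)}$ points. The columns are indexed by the pairs $\xi=(u,x)$ with $x\in X_u$.

Form the equivalence relation generated by identifying all the pairs $(u,\emptyset)$, and by identifying $(v,y)$ with $(u,\pi^{-1}y)$ for listed $\pi$ and $|y|\le t$. Write $\bar\xi$ for a fixed representative of the class of $\xi$.

**The columns.** Take unit vectors $g_\xi$ that have inner products (S.2) within each view and are orthogonal across views. Put

$$A_\xi=g_{\bar\xi}+\eta\,g_\xi,\qquad \eta=\frac13\Big(\frac{1-c}2\Big)^t.$$

Within each class, the $A_\xi$ and the $g_\xi$ have the same span. Hence the $A_\xi$ are independent, and a cut that is a union of classes has the same angle for both families.

The Gram matrix of the $A_\xi$ is rational and can be computed from (S.2). Symmetric Gaussian elimination writes it as $\sum_jd_jv_jv_j^\top$, with rational vectors $v_j$ and rational $d_j>0$. Write $d_j=r/s=rs/s^2$ with positive integers $r,s$. The binary expansion of $rs$ expresses $d_j$ as a sum of $O(1+\log rs)$ rational squares. Using one row for each square gives a rational matrix $A$ with this Gram matrix, within the stated time.

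**Property 1.** Given a labeling, let $S=\{(u,x):a_u\in x\}$. This is a union of classes. It is a bisection because each $X_u$ is closed under complementation. Its indicator is a coordinate function on each view, so $K(S)\le1/\sin\alpha$.

**Property 2.** Suppose that a cut has $K(S)<L$. If it separated two equivalent indices $\xi,\xi'$, then

$$K(S)\ge\frac{\|A_\xi\|_2}{\|A_\xi-A_{\xi'}\|_2}\ge\frac{1-\eta}{2\eta}\ge\Big(\frac2{1-c}\Big)^t\ge L.$$

Thus $S$ is a union of classes, and we may work with the $g_\xi$. After complementing $S$ if necessary, the pairs $(u,\emptyset)$ lie outside $S$.

Fix a view $u$, and let $f$ be the indicator of $S$ on $X_u$. Let $z\in Z_u$ and $t<|T|\le2t$. The subcube $\{z\triangle y:y\subseteq T\}$ lies in $X_u$ and has inner products (S.2). If $\hat f_z(T)\ne0$, then Lemma S.1 on this subcube, together with $K(S)\ge1$, gives $K(S)\ge L$. So all these coefficients vanish. By (S.1), $f$ agrees with a polynomial of degree at most $t$ on the ball of radius $2t$ about $z$.

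The balls about adjacent points of $Z_u$ share a ball of radius $2t-1\ge t$, so their polynomials coincide. By connectedness, a single polynomial $F_u$ agrees with $f$ on all of $X_u$. The polynomial $F_u^2-F_u$ has degree at most $2t$ and vanishes on a ball of radius $2t$. Hence $F_u$ is Boolean on the whole cube.

Both $F_v(y)$ and $F_u(\pi^{-1}y)$ have degree at most $t$ in $y$. They agree for $|y|\le t$, and therefore everywhere. Since $S$ is nonempty, some $F_u$ is nonzero. We have obtained a degree-$t$ solution. ∎

We will twice use the following choice. For an integer $K_0\ge3$, take $c=1-K_0^{-2}$. Then $K_0^{-2}\le\sin^2\alpha\le2K_0^{-2}$ and $\cot^2\alpha\ge K_0^2/2-1\ge K_0$. The two cases of Proposition S.2 become

$$K(S)\le K_0\ \text{ for some bisection},\qquad K(S)\ge K_0^{t/2}\ \text{ for every cut}. \tag{S.4}$$

### S.4 Hardness within any fixed power

**Theorem S.1.** *Consider rational matrices of full column rank with an even number $n$ of columns.*

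*(a) For every fixed $0<\varepsilon<\pi/4$, it is NP-hard to distinguish the case in which some bisection has $\theta\ge\pi/2-\varepsilon$ from the case in which every cut has $\theta\le\varepsilon$.*

*(b) Let $K^*$ be the minimum of $K$ over bisections, and fix an integer $r\ge1$. Unless P = NP, no polynomial-time algorithm always finds a cut with $K(S)\le2^{n^r}(K^*)^r$.*

*Proof.* We reduce from graph 3-colorability. Fix $t$ and put $M=t2^{t-1}$. The views are the vertex sets $U$ with $|U|\le M+1$, including the empty set. The labels of $U$ are the proper 3-colorings of the subgraph it induces, and the maps are restrictions to subsets. If some label set is empty, the graph is not 3-colorable and we stop. Otherwise the system has polynomial size, and a proper coloring of the graph gives a labeling.

Conversely, suppose that there is a degree-$t$ solution. Let $\mathcal R(U)$ be the set of labels on which $F_U$ depends. For $V\subseteq U$, (S.3) gives

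$$\mathcal R(V)\subseteq\{a|_V:a\in\mathcal R(U)\}. \tag{S.5}$$

Equality holds if restriction to $V$ is injective on $\mathcal R(U)$, since the variables are then merely renamed.

Let $\rho=\max_U|\mathcal R(U)|$. By (B1), $1\le\rho\le M$. Take a view that attains this maximum. Its $\rho$ relevant colorings can be told apart on a subset $U_0$ of at most $\rho-1$ vertices: add one vertex at a time, each splitting a group of colorings that still agree. Then $|\mathcal R(U_0)|=\rho$.

By (S.5) and the maximality of $\rho$, restriction is a bijection from $\mathcal R(U)$ to $\mathcal R(U_0)$ for every view $U\supseteq U_0$. Fix $a\in\mathcal R(U_0)$, and let $a_U\in\mathcal R(U)$ be its unique extension. If $U_0\subseteq V\subseteq U$, then restriction to $V$ is injective on $\mathcal R(U)$. Hence $a_U|_V\in\mathcal R(V)$, and so $a_U|_V=a_V$.

Give vertex $i$ its color under $a_{U_0\cup\{i\}}$. For an edge $ij$, both colors agree with the proper coloring $a_{U_0\cup\{i,j\}}$. The graph is therefore 3-colorable.

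For (a), apply Proposition S.2 with a rational $0<c\le\sin\varepsilon$ and a constant $t$ such that $\frac12\cot^{\sqrt t}(\alpha/2)\ge1/\sin\varepsilon$.

For (b), take $t=2r+4$. This determines $n$, and we use (S.4) with $K_0=2^{n^r}$, which has polynomial bit length. If the graph is 3-colorable, the supposed algorithm returns a cut with $K\le K_0^{r+1}$. Otherwise every cut has $K\ge K_0^{r+2}$. Checking the returned cut decides 3-colorability. ∎

### S.5 Hardness within an almost logarithmic power

Quasi-polynomial time means time $2^{(\log s)^{O(1)}}$ on inputs of length $s$.

**Theorem S.2.** *Assume that NP does not have quasi-polynomial-time algorithms. Fix $0<\varepsilon<1/2$ and an integer-valued function $K_0=K_0(n)\ge3$ computable in time polynomial in $n$. For rational matrices of full column rank, no quasi-polynomial-time algorithm makes either of the following distinctions.*

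*(a) Some bisection has $K\le K_0$, or every cut has $K\ge K_0^{(\log n)^{1-\varepsilon}}$.*

*(b) Some bisection has $\theta\ge\pi/2-\varepsilon$, or every cut has $K\ge2^{(\log n)^{1/2-\varepsilon}}$.*

A *line* in $\mathbb F_q^M$ is a map $\ell(s)=z+s\omega$ with $z,\omega\in\mathbb F_q^M$. An *incidence* is a pair $(\ell,s)$, and it lies at the point $\ell(s)$. We use the following weakened form of the theorem of Arora and Sudan [14] (see also [21]). Lines with $\omega=0$ form a fraction at most $1/q$ of all lines, so including them only affects the constant.

**Low-degree test.** *There is an absolute constant $C_0\ge1$ with the following property. Let $M,d\ge1$ and $0<\mu\le1$, let $q\ge(2Md/\mu)^{C_0}$ be prime, and let $\phi:\mathbb F_q^M\to\mathbb F_q$. Suppose that univariate polynomials $\psi_\ell$ of degree at most $d$ satisfy $\psi_\ell(s)=\phi(\ell(s))$ on a fraction at least $\mu$ of the incidences. Then some polynomial of total degree at most $d$ agrees with $\phi$ on a fraction at least $(\mu/2)^{C_0}$ of the points.*

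*Proof of Theorem S.2.* **The system.** Add isolated vertices so that the graph has vertex set $\{0,1\}^h$, with $h$ large. For an integer $t\ge2$, put

$$d=6h,\quad k=7h+2,\quad\Lambda=2t^3,\quad\mu_0=\frac1{2t\Lambda},\quad\mu_1=(\mu_0/2)^{C_0}.$$

Choose a prime $q\le(ht)^{O(1)}$ such that

$$q\ge\Big(\frac{2(2h+k)(d+1)}{\mu_0}\Big)^{C_0},\qquad \sigma:=\frac{6d\Lambda^2}{q}<\frac{\mu_1}{4t}.$$

Write $z=(x,y)\in\mathbb F_q^h\times\mathbb F_q^h$, and let $\mathrm{adj}(z)$ be the multilinear extension of the edge indicator. Let $\partial_\omega$ denote the formal derivative in the direction $\omega$. Consider the following identities for a $k$-tuple of polynomials $(\chi_1,\chi_2,\beta,\beta',\gamma,\delta,\delta')$ in $z$:

$$\begin{aligned}
\chi_1(\chi_1-1)(\chi_1-2)&=\textstyle\sum_{i\le2h}(z_i^2-z_i)\beta_i,\\
\mathrm{adj}\cdot\big((\chi_1-\chi_2)^2-1\big)\big((\chi_1-\chi_2)^2-4\big)&=\textstyle\sum_{i\le2h}(z_i^2-z_i)\beta_i',\\
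\chi_1-\chi_2&=\textstyle\sum_{i\le h}(x_i-y_i)\gamma_i,\\
\partial_\omega\chi_1&=\textstyle\sum_{i\le h}\omega_i\delta_i,\\
\partial_\omega\chi_2&=\textstyle\sum_{i\le h}\omega_{h+i}\delta_i'.
\end{aligned}\tag{S.6}$$

The views are the points and the lines of $\mathbb F_q^{2h}$. A point has label set $\mathbb F_q^k$. The labels of a line $\ell$ are the $k$-tuples of polynomials in $s$, of degree at most $d$, that satisfy (S.6) with $z$ replaced by $\ell(s)$ and $\partial_\omega$ by $d/ds$. Each incidence $(\ell,s)$ gives a map from the labels of $\ell$ to those of $\ell(s)$, namely evaluation at $s$. The system has size $q^{O(h^2)}$ and can be listed in time $q^{O(h^2)}$.

**A coloring gives a labeling.** Let $\chi$ be the multilinear extension of a proper coloring with colors $0,1,2$. Put $\chi_1=\chi(x)$ and $\chi_2=\chi(y)$. The first two left sides of (S.6) vanish on the Boolean cube, and the third vanishes when $x=y$. Polynomial division supplies $\beta,\beta',\gamma$ of degree at most $d$, and partial derivatives supply $\delta,\delta'$. Restricting this tuple to lines and points gives a labeling. In particular, we may stop if some label set is empty.

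It remains to decode a coloring from a degree-$t$ solution. Call a view *active* if its function is nonzero.

**Almost all points are active.** Let $\ell$ be active. Choose a set $Y$ of labels with $F_\ell(Y)=1$, and a certificate $C$ for $Y$ with $|C|\le\Lambda$. Two distinct labels agree at no more than $d$ values of $s$. Hence evaluation $\pi_s$ is injective on $C$ for all but at most $d\Lambda^2/2$ values of $s$. Whenever it is injective, $\pi_s^{-1}\pi_s(Y\cap C)$ agrees with $Y$ on $C$, so $\ell(s)$ is active by (S.3).

Since some view is active, it follows that some point $z_0$ is active. By (S.3), every line $z_0+s\omega$ is then active. For uniform $\omega$ and uniform $s\ne0$, the point $z_0+s\omega$ is uniform. The fraction of inactive points is therefore at most $d\Lambda^2/(2(q-1))\le\sigma$.

**Values at points.** For each line, let $C_\ell$ be a certificate for $F_\ell$ at $\emptyset$, with $|C_\ell|\le\Lambda$. For each active point $z$, choose $T_z$ with $F_z(T_z)=1$ and $|T_z|\le t$. Such a set exists by (S.1).

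At every incidence $(\ell,s)$ at $z$, we have $F_\ell(\pi_s^{-1}T_z)=1$, so $\pi_s^{-1}T_z$ meets $C_\ell$. Consequently, some value $\phi(z)\in T_z$ belongs to $\pi_s(C_\ell)$ for at least a fraction $1/t$ of the incidences at $z$. Call these incidences *good*, and put $\phi=0$ at inactive points.

Every point has the same number of incidences, so at least a fraction $1/(2t)$ of all incidences are good. Choose the best member $\psi_\ell$ of each $C_\ell$, or any label if $C_\ell$ is empty. Then $\psi_\ell(s)=\phi(\ell(s))$ on a fraction at least $\mu_0$ of the incidences.

**A global tuple.** Consider the scalar function $(z,\zeta)\mapsto\zeta\cdot\phi(z)$ on $\mathbb F_q^{2h+k}$. To the line $(\ell(s),\zeta+s\omega')$, assign the polynomial $(\zeta+s\omega')\cdot\psi_\ell(s)$, of degree at most $d+1$. The low-degree test gives a polynomial $\tilde Q(z,\zeta)$ of degree at most $d+1$ with agreement at least $\mu_1$.

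For fixed $z$, the Schwartz–Zippel lemma shows that either $\tilde Q(z,\zeta)=\zeta\cdot\phi(z)$ for all $\zeta$, or this holds for a fraction at most $(d+1)/q\le\sigma$ of the $\zeta$. Put $Q(z)=(\tilde Q(z,e_j))_{j\le k}$. The active points with $Q(z)=\phi(z)$ then have density at least $\mu_1-2\sigma\ge\mu_1/2$.

The good incidences at these points form a fraction at least $\mu_1/(2t)$ of all incidences. At each of them, $Q(\ell(s))\in\pi_s(C_\ell)$. On a line with $Q\circ\ell\notin C_\ell$, this can happen for a fraction at most $\Lambda(d+1)/q\le\sigma$ of the $s$. Therefore $Q\circ\ell\in C_\ell\subseteq\Sigma_\ell$ for a fraction of lines at least $\mu_1/(2t)-\sigma>\sigma$.

**The coloring.** Evaluating at $s=0$ shows that $Q$ satisfies (S.6) at more than a fraction $\sigma\ge6d/q$ of the pairs $(z,\omega)$. Each identity has total degree at most $6d$ in $(z,\omega)$, so each holds as a polynomial identity.

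The last two identities show that the $y$-derivatives of $\chi_1$ and the $x$-derivatives of $\chi_2$ vanish. The degrees are below the prime $q$, so $\chi_1$ depends only on $x$, and $\chi_2$ only on $y$. The third identity at $x=y$ shows that they are the same polynomial $\chi$. The first two identities say that $\chi$ is a proper 3-coloring on $\{0,1\}^h$.

**The parameters.** Take $t=h^a$, where the integer constant $a$ satisfies $a>(1-\varepsilon)(a+3)$. Proposition S.2 runs in quasi-polynomial time and gives

$$\log n=O(th^2\log q)\le h^{a+3}$$

for large $h$. Thus $t/(\log n)^{1-\varepsilon}\to\infty$ as $h\to\infty$. Part (a) follows from (S.4). Part (b) follows by fixing a rational $0<c\le\sin\varepsilon$ and using $L\ge\frac12\cot^{\sqrt t}(\alpha/2)$. ∎

### S.6 A polynomial-time partitioning rule

**Lemma S.2.** *Let $2\le|X|\le n$ and $\Gamma\ge1$. Let $\|\cdot\|$ be a norm on $\mathbb R^X$ that is submultiplicative under entrywise products and has $\|\mathbf 1\|=1$. Suppose that for all $i\ne j$ there is an $f\in[0,1]^X$ with*

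$$f(i)=1,\qquad f(j)=0,\qquad \|f\|\le\Gamma,\qquad \|1-f\|\le\Gamma.$$

*Then $\|g\|\le2n(2\Gamma)^{kl}\|g\|_\infty$ for every $g$, where $k=\lceil\log 2n\rceil$ and $l=\lfloor\log_{3/2}n\rfloor$.*

*Proof.* Let $g\ne0$. By duality, there is a vector $\nu$ with $\langle\nu,g\rangle=\|g\|$ and $|\langle\nu,h\rangle|\le\|h\|$ for all $h$. We bound $\|\nu\|_\infty$ by constructing a product whose pairing with $\nu$ is dominated by one point.

Start with $v=|\nu|^{1/k}$. Let $v(i)\ge v(j)$ be its two largest entries, and stop if $v(j)\le v(i)/2$. Otherwise take the function $f$ for this pair. The entry sums of $vf$ and $v(1-f)$ add up to that of $v$. Their maxima are $v(i)$ and more than $v(i)/2$, respectively. So for one of them, the ratio of sum to maximum is at most $2/3$ of that ratio for $v$. Replace $v$ by this vector and repeat.

The ratio always lies in $[1,n]$, so there are at most $l$ steps. Each step reduces the maximum by a factor of at most 2. At the end, $v=|\nu|^{1/k}h$ with $h\ge0$ and $\|h\|\le\Gamma^l$. Its largest entry satisfies $v(i)\ge2^{-l}\|\nu\|_\infty^{1/k}$, and every other entry is at most $v(i)/2$. Hence

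$$\Gamma^{kl}\ge\|h^k\|\ge|\langle\nu,h^k\rangle|\ge v(i)^k(1-n2^{-k})\ge\tfrac12\,2^{-kl}\|\nu\|_\infty.$$

The claim follows from $\|g\|\le n\|\nu\|_\infty\|g\|_\infty$. ∎

**Theorem S.3.** *Given a rational matrix $A$ of full column rank and a rational $\kappa\ge1$, one can divide the columns into groups in polynomial time so that:*

*(a) every cut with $K(S)\le\kappa$ is a union of groups;*

*(b) every cut that is a union of groups has $K(S)\le(6\kappa)^{7\log^2n}$.*

*Consequently, for fixed $p$ and prescribed block sizes, a partition satisfying (5) can be found in polynomial time.*

*Proof.* Start with one group per column. For each ordered pair of distinct groups $I,J$, consider

$$\min\big\{\|f\|_A:\ f\in[0,1]^n\text{ is constant on each group},\ f|_I=1,\ f|_J=0\big\}. \tag{S.7}$$

This minimizes a convex function over a box. The function can be evaluated to any accuracy in polynomial time. Its Lipschitz constant in $\|\cdot\|_\infty$ is at most the condition number of $A$, whose logarithm is polynomial in the input length. The ellipsoid method [22] therefore computes (S.7) within $1/2$ in polynomial time.

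If some computed value exceeds $\kappa+1/2$, merge that pair and start a new round. Otherwise stop. There are at most $n-1$ merges.

Property (a) holds initially. Suppose that it holds before a merge and that a cut with $K(S)\le\kappa$ separates $I$ from $J$. Then $\mathbf 1_S$ or $1-\mathbf 1_S$ is feasible in (S.7), with value at most $\kappa$. So this pair is not merged, and (a) is preserved.

If one group remains at termination, (b) is vacuous. Otherwise every pair has a feasible $f$ with $\|f\|_A\le\kappa+1$, and hence $\|1-f\|_A\le\kappa+2\le3\kappa$. Apply Lemma S.2 to functions on the set of groups, with $\Gamma=3\kappa$. For $n\ge2$ we have $kl\le6\log^2n$ and $2n\le6^{\log^2n}$. This proves (b).

For the last claim, run the procedure with $\kappa=1,2,4,\dots$ until the groups can be assembled into $p$ blocks of the prescribed sizes. Dynamic programming tests this in time $n^{O(p)}$. By (3), every block of an optimal partition has $K\le\sqrt{\tau^*}$. By (a), the search therefore ends with $\kappa\le2\sqrt{\tau^*}$. It takes polynomially many trials, since no cut has $K$ larger than the condition number of $A$. With equal weights, (b) and (3) give

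$$\tau\le p^2(6\kappa)^{14\log^2n}\le p^2(144\,\tau^*)^{7\log^2n}.\qquad∎$$
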